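# STABLE SINGULARITIES OF THE DEAD CORE IN ELLIPTIC CONTROL WITH AN $L^1$ BOUND ON THE STATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L^1$ bound on the state of a semilinear elliptic system can make the optimal state vanish on an open set. In one variable, under strict complementarity, the state leaves this set through an infinite stack of layers of alternating sign. For the Laplacian with a quadratic cost and unconstrained controls, we prove that in dimension three this description fails at some points, even up to homeomorphism, for a nonempty open set of data. For continuous data in this set, and under a quarter-turn symmetry of the problem, the boundary of the vanishing region is not $C^1$.

**Key words.** Optimal control, state constraints, multistate systems, free boundaries, chattering, generic regularity.

**AMS subject classification.** 49K20, 35R35, 35J30.

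## 1. Introduction

We study the shape of the optimal states of a semilinear elliptic system under the constraint $\int_\Omega|y|\,dx\le\delta$. This is the second example of Bonnans and Casas [5], who obtained existence and an optimality system without monotonicity. The multiplier is proportional to the sign of the state, and the state may vanish on an open set, its *dead core*. Our question is how the state leaves the dead core for typical data.

The control of systems with several states goes back to Lions [10]; see Vexler [15] for recent optimality conditions. The effect of an $L^1$ term in the control has been much studied since Stadler [14]. With an $L^1$ term in the state and one independent variable, one meets the chattering found by Fuller [9] and by Berkovitz and Pollard [3]; see Zelikin and Borisov [17]. Christof [6] constructed a chattering control for a parabolic equation in one space variable. In several variables, Bernis [4] proved compactness of the support for related equations of higher order.

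One would expect the one-dimensional picture to persist for generic data, with the switching points replaced by a stack of surfaces. The classical obstacle problem supports this guess. Its singular points disappear under generic perturbations, by Monneau [11] in the plane and by Figalli, Ros-Oton and Serra [8] up to dimension four.

We show that the guess is false in dimension three: there are singular points which no small bounded perturbation of the target removes. We know of no earlier result of this kind for a chattering free boundary. The reason is that Fuller's solution has a phase, and this phase can wind along a closed curve on the free boundary. The resulting defect resembles the screw dislocations of wave trains described by Nye and Berry [12]. Here it has to survive through infinitely many scales.

The main result is stated in section 2. Section 3 provides a tool, the persistence of flatness at all scales. It uses linearization, as Aleksanyan [2] does for the biharmonic obstacle problem, and an argument of Reifenberg's type [13]. The dislocation is constructed in section 4. Section 5 treats the symmetric case by a monotonicity formula in the spirit of Weiss [16] and of Dipierro, Karakhanyan and Valdinoci [7]. Section 6 returns to the control problem and also treats bang-bang control.

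## 2. Formulation of the control problem

Let $\Omega\subset\mathbb R^3$ be bounded and open, with $C^2$ boundary $\Gamma$, and put $Y=H^2(\Omega)\cap H^1_0(\Omega)$. The state equation is
$$-\Delta y+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\tag{2.1}$$
where
$$\phi\in C^2(\mathbb R),\qquad \phi(0)=0,\qquad \inf\phi'>-\infty.\tag{2.2}$$
One control may have several states, as happens for $\phi(y)=y^3-ky$ with $k$ large. Fix $N>0$. Given $y_d\in L^\infty(\Omega)$ and $\delta>0$, the problem is
$$\min\ \frac12\int_\Omega(y-y_d)^2+\frac N2\int_\Omega u^2\quad\text{s.t. (2.1)},\ \ y\in Y,\ \ u\in L^2(\Omega),\ \ \int_\Omega|y|\le\delta.\tag{P}$$

By [5, Theorem 1], (P) has a solution $(\bar y,\bar u)$. Since the control is unconstrained, the multiplier of the cost in [5, Theorem 6] is positive. That theorem therefore gives $\lambda\ge0$ and $\xi\in\operatorname{Sgn}\bar y$ such that
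$$N\big(-\Delta\bar u+\phi'(\bar y)\bar u\big)+\bar y-y_d+\lambda\xi=0\ \text{ in }\Omega,\qquad\bar u=0\ \text{ on }\Gamma.\tag{2.3}$$
Here Sgn is the subdifferential of the absolute value, while $\operatorname{sgn}0=0$. It follows that $\bar u\in Y$ and $\bar y\in H^4_{loc}(\Omega)\subset C^2(\Omega)$. If $\lambda>0$, then $v=N\bar y/\lambda$ solves
$$\Delta^2v+\xi=f,\qquad\xi\in\operatorname{Sgn}v,\tag{2.4}$$
with
$$\lambda f=y_d-\bar y+N\big(\Delta(\phi(\bar y))-\phi'(\bar y)\bar u\big).\tag{2.5}$$

For a solution of (2.4) in an open set $U$, we define the *dead core*, the *free boundary* and the *switching set* by
$$D=\operatorname{int}\{v=0\},\qquad\Sigma=U\cap\partial D,\qquad S=\{v=0\}\setminus\overline D .$$
In problem (P), a point of $\Sigma$ is *strict* if $\operatorname{ess\,sup}|y_d|<\lambda$ on some neighbourhood of it. Note that $f-y_d/\lambda$ is continuous and vanishes on $\Sigma$.

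We recall Fuller's solution [9], with a proof.

**Lemma 1 :** *There are $q>2$ and $F\in C^3(\mathbb R)$, vanishing for $t\le0$, such that $F''''=-\operatorname{sgn}F$ and $F(qt)=-q^4F(t)$. The positive zeros of $F$ are the $q^j$, $j\in\mathbb Z$, and they are simple.*

**Proof :** For $q>1$, let $F$ vanish for $t\le0$ and have fourth derivative $-(-1)^j$ on $(q^j,q^{j+1})$. The scaling relation holds, and
$$24F(1)=4a_1-6a_2+4a_3-a_4,\qquad a_m=\frac{q^m-1}{q^m+1}.$$
This is negative for $q=2$ and tends to $1$ as $q\to\infty$. Choose $q>2$ with $F(1)=0$.

The function $F'''$ has at most one zero in each $[q^j,q^{j+1}]$. If $F$ had a further positive zero or a multiple one, Rolle's theorem would give $F'''$ at least $2M-3$ zeros in $M$ consecutive intervals, which is impossible for large $M$. Hence $F''''=\pm\operatorname{sgn}F$. The plus sign would give $F'F'''-\frac12F''^2-|F|\equiv0$, which fails at a positive local maximum of $|F|$. □

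Put $F_s(t)=s^4F(t/s)$. Since $F_{qs}=-F_s$, these functions form a compact family, and
$$ct\le|F_s(t)|^{1/4}+|F_s'(t)|^{1/3}\le Ct\qquad(s,t>0).\tag{2.6}$$

A *chart* is a homeomorphism $\Psi$ from an open subset of $U$ onto an open subset of $\mathbb R^3$ such that $\operatorname{sgn}v=\operatorname{sgn}F(\Psi_3)$. A point of $\Sigma$ is *layered* if it lies in the domain of a chart. This condition concerns only the topology of the sign pattern.

We write $x=(x',t)$ with $x'\in\mathbb C$. A function $g$ is *antisymmetric* if $g(ix',t)=-g(x',t)$.

**Theorem 1 :** *Assume (2.2), and let finitely many disjoint open balls in $\Omega$ be given.*

*(i) There is a nonempty open set $\mathcal O\subset L^\infty(\Omega)\times(0,\infty)$, containing pairs with polynomial $y_d$, with the following property. For every $(y_d,\delta)\in\mathcal O$, problem (P) has a unique solution, $\lambda>0$, and each ball contains a strict point of $\Sigma$ which is not layered.*

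*(ii) Suppose also that $\phi$ is odd, that $\Omega$ is invariant under $(x',t)\mapsto(ix',t)$, and that the balls are centred on the axis $x'=0$. Then $\mathcal O$ can be chosen to contain antisymmetric polynomial targets and to have a further property. Whenever $(y_d,\delta)\in\mathcal O$ with $y_d$ continuous and antisymmetric, each ball contains a strict point of $\Sigma$ near which $\Sigma$ is not a $C^1$ surface.*

**Remark 1 :** In one variable every strict point $z$ is layered. Near $z$ we have $|f|\le1-\kappa$ with $\kappa>0$. Multiplying (2.4) by $v$ shows that $v=0$ between any two multiple zeros. Thus $v=0$ on one side of $z$, and the zeros on the other side are simple. They accumulate at $z$, because $\pm v>0$ next to $z$ would give $\pm v''''<0$ and then $\pm v<0$. □

**Remark 2 :** Without symmetry we prove that the sign pattern is singular, and we do not know whether $\Sigma$ itself can be $C^1$. We also leave open whether stable singular points exist in the plane. □

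## 3. Flat points of the free boundary

The rescaling $v_{z,r}(x)=r^{-4}v(z+rx)$ preserves the form of (2.4) and any uniform bound on $f$. A *profile* is a function $F_s(\nu\cdot x-b)$ with $|\nu|=1$ and $|b|\le1/2$. It is *centred* if $b=0$. Let $e(v)$ be the distance in $L^\infty(B_1)$ from $v$ to the set of profiles.

To a chart $\Psi$ we attach the continuous function $h_\Psi=F'(\Psi_3)$. It does not vanish on $S$, where it records the sign of $v$ on the side facing away from $D$.

**Theorem 2 :** *For each $\gamma>0$ there is $\varepsilon>0$ with the following property. Let $v$ solve (2.4) in $U$ with $|f|\le\varepsilon^2$, let $W\subset U$ be open and let $r_0>0$. Suppose that $B_{r_0}(z)\subset U$ and $e(v_{z,r_0})\le\varepsilon$ for all $z\in\Sigma\cap W$. Put*
$$W'=\{x:\ \operatorname{dist}(x,\Sigma)<r_0/100,\ \ \overline B_{r_0}(x)\subset W\}.$$
*Then there is a continuous vector field $X$ on $W'\setminus\overline D$ such that:*

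*(i) $\big|X(x)-\frac{x-z}{|x-z|}\big|\le\gamma$ for a point $z\in\Sigma$ nearest to $x$;*

*(ii) $X\cdot\nabla v\ne0$ on $S\cap W'$;*

*(iii) each point of $\Sigma\cap W'$ has a chart $\Psi$ for which $h_\Psi$ and $X\cdot\nabla v$ have the same sign on $S$.*

Three lemmas precede the proof. We shall use the standard inequality
$$\int\Delta w\,\Delta(\zeta^4w)\ge\frac12\int|\Delta(\zeta^2w)|^2-C\big(\|\nabla\zeta\|_\infty^4+\|D^2\zeta\|_\infty^2\big)\int_{\operatorname{supp}\zeta}w^2\tag{3.1}$$
for $w\in H^2$ and a cutoff $0\le\zeta\le1$. To obtain it, expand the left side and absorb the gradient terms by means of
$$\int\zeta^2|\nabla w|^2=-\int w\,\Delta(\zeta^2w)+\frac12\int w^2\Delta(\zeta^2).$$

**Lemma 2 :** *(a) There is $c_0>0$ such that a solution of (2.4) in $B_1$ with $|f|\le1/2$ and $|v|\le c_0$ vanishes in $B_{1/2}$.*

*(b) Locally uniformly bounded solutions $v_k$, with $f_k\to0$ in $L^\infty_{loc}$, have a subsequence converging in $C^3_{loc}$ to a solution with $f=0$. Suppose the limit is $F_s(\nu\cdot x-b)$. Then, within $U$, each compact subset of $\{\nu\cdot x<b\}$ eventually lies in $D(v_k)$, and each compact subset of $\{\nu\cdot x>b\}$ eventually misses $\overline{D(v_k)}$.*

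**Proof :** (a) This is an energy argument of the kind used in [4]. Let $M$ and $m$ be the suprema of $|v|$ on $B_1$ and $B_{1/2}$. Since $(\xi-f)v\ge|v|/2$, (3.1) gives
$$\|v\|_{H^2(B_{1/2})}^2+\|v\|_{L^1(B_{1/2})}\le CM^2.$$
By the embedding $H^2\subset C^{1/2}$, we have $|v|\ge m/2$ on a subset of $B_{1/2}$ of measure at least $c(m/M)^6$. Hence $m^7\le CM^8$, and $m\le M/16$ if $M$ is small. The argument then applies again to $v_{0,1/2}$, and iteration gives $v(0)=0$. Apply this to $v_{x,1/2}$ for each $x\in B_{1/2}$.

(b) The $v_k$ are bounded in $W^{4,p}_{loc}$ for all finite $p$, and the relation $\xi_kv_k=|v_k|$ passes to the limit. The two last assertions follow from (a) and from (2.6) respectively. □

In the next lemma $F$ stands for any fixed $F_s$, with positive zeros $t_j$. We put
$$Z=tF'-4F,\qquad V=\sum_j\frac2{|F'(t_j)|}\,\delta_{t_j}(t).$$

**Lemma 3 :** *Let $w\in H^2(B_{1/2})$ vanish for $t<0$ and satisfy $\Delta^2w+Vw=0$ for $t>0$. Then there are $\alpha_0,\beta_0\in\mathbb R$ and $\alpha_1\in\mathbb R^2$ such that*
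$$w=(\alpha_0+\alpha_1\cdot x')F'(t)+\beta_0Z(t)+O(|x|^5).$$

**Proof :** We first solve $\omega''''+V\omega=0$ on $(0,\infty)$. Its solution space has dimension four and contains $F'$ and $Z$. On this space the form
$$[\omega,\tilde\omega]=\omega'''\tilde\omega-\omega''\tilde\omega'+\omega'\tilde\omega''-\omega\tilde\omega'''$$
is independent of $t$ and nondegenerate. The map $\omega\mapsto-\omega(q\,\cdot)$ preserves the space and multiplies the form by $q^3$. Its spectrum is therefore invariant under $\mu\mapsto q^3/\mu$. The eigenvalues of $F'$ and $Z$ are $q^3$ and $q^4$, so the others are $1$ and $q^{-1}$. We obtain a basis $\omega_{-1},\omega_0,\omega_3=F',\omega_4=Z$ with
$$\omega_m(qt)=-q^m\omega_m(t),\qquad|\omega_m^{(i)}|\le Ct^{m-i}\quad(i\le3),$$
and $[\omega_m,\omega_l]=0$ unless $m+l=3$.

Next, if $\omega(0)=\omega'(0)=0$, the Cauchy–Schwarz inequality gives
$$t^{-3}\omega(t)^2\le2t^{-1/2}\int_0^t\tau^{1/2}\omega''(\tau)^2d\tau.$$
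Since $|F'(t_j)|=ct_j^3$, summation yields $\int V\omega^2\le C\int\omega''^2$. By density we may thus test the equation with $\zeta^4w$. As $V\ge0$, (3.1) bounds $w$ locally in $H^2$ by its $L^2$ norm. Apply this bound repeatedly to difference quotients in $x'$. It shows that $x'\mapsto w(x',\cdot)$ is smooth near $0$ with values in $H^2(-\frac14,\frac14)$, and that all horizontal derivatives solve the same problem.

For fixed $x'$, the function $\omega=w(x',\cdot)$ satisfies
$$\omega''''+V\omega=g:=-2\Delta'w_{tt}-\Delta'^2w\in L^2(0,\tfrac14).$$
By variation of constants, $\omega^{(i)}=\sum_mc_m\omega_m^{(i)}$ for $i\le3$. Here $c_m$ is a fixed multiple of $[\omega,\omega_{3-m}]$, so
$$|c_m'|\le C|g|\,t^{3-m}.\tag{3.2}$$
Consequently $c_4=O(t^{-1/2})$, $c_3=O(1)$, and $c_m=c_m(0)+O(t^{7/2-m})$ for $m=-1,0$. Since $\omega(t)\to0$ as $t\to0$, both $c_{-1}(0)$ and $c_0(0)$ vanish. Thus $|\omega^{(i)}|\le Ct^{3-i}$ for $i\le2$, locally uniformly in $x'$.

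The same holds for the horizontal derivatives of $w$, so $|g|\le Ct$. Using (3.2) again, we find
$$w=\alpha(x')F'+\beta(x')Z+O(t^5).$$
The coefficients depend linearly on $w$, and our bounds apply uniformly to its horizontal difference quotients of any fixed order. Hence $\alpha$ and $\beta$ are smooth, and Taylor's formula ends the proof. □

**Lemma 4 :** *For each $\eta>0$ there is $\varepsilon>0$ such that, if $v$ solves (2.4) in $B_1$ with $0\in\Sigma$, $e(v)\le\varepsilon$ and $|f|\le\varepsilon^2$, then every $v_{0,r}$, $0<r\le1$, is within $\eta$ of a centred profile in $L^\infty(B_1)$.*

**Proof :** Since $0\in\Sigma$, Lemma 2(b) shows that the shift $b$ of a nearest profile tends to $0$ with $\varepsilon$, uniformly in $v$.

We claim that there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, the hypotheses imply $e(v_{0,\rho})\le\varepsilon$ for some $\rho\in[\varepsilon_0,\frac12]$. The lemma follows from this. Indeed, by iteration each $r$ lies in an interval $[\varepsilon_0r',r']$ with $e(v_{0,r'})\le\varepsilon$. Passing from $r'$ to $r$ multiplies the error and the shift by at most $\varepsilon_0^{-4}$.

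If the claim fails, take counterexamples $(v_k,\varepsilon_k)$ for $\varepsilon_0=1/k$. After passing to a subsequence, we apply rotations, translations tending to zero and dilations tending to one. The nearest profiles then become one fixed function $F_s(t)$, which we call $F$. By (3.1),
$$\|v_k-F\|^2_{H^2(B_{1/2})}+\int_{B_{1/2}}(\xi_k-\operatorname{sgn}F)(v_k-F)\le C\varepsilon_k^2.$$
Thus a subsequence of $w_k=(v_k-F)/\varepsilon_k$ converges weakly in $H^2(B_{1/2})$, and uniformly, to some $w$. The integrand above is nonnegative and equals $|v_k|$ for $t<0$. Hence $w=0$ there.

By Lemma 2, $v_k\to F$ in $C^1$. Near the plane $t=t_j$, the zero set of $v_k$ is therefore a graph $t=t_j+\tau_k(x')$, and $\tau_k/\varepsilon_k\to-w(x',t_j)/F'(t_j)$ locally uniformly. It follows that $(\xi_k-\operatorname{sgn}F)/\varepsilon_k\to Vw$ as distributions in $\{t>0\}$. As $f_k/\varepsilon_k\to0$, Lemma 3 applies to $w$.

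Let $\nu_k$ be the unit vector along $(\varepsilon_k\alpha_1,1)$, and put
$$P_k=F_{s(1-\varepsilon_k\beta_0)}(\nu_k\cdot x+\varepsilon_k\alpha_0)=F+\varepsilon_k\big((\alpha_0+\alpha_1\cdot x')F'+\beta_0Z\big)+O(\varepsilon_k^2).$$
On $B_{2\rho}$ we have $|v_k-P_k|\le\varepsilon_k(C\rho^5+o(1))$. For a fixed small $\rho$ and large $k$, this is at most $\frac12\varepsilon_k\rho^4$. Undoing the changes of variables gives $e((v_k)_{0,\rho})\le\varepsilon_k$, a contradiction. □

**Proof of Theorem 2 :** Here $o(1)$ denotes quantities tending to zero with $\varepsilon$, uniformly in everything else. Let $d_0$ be the signed distance to $\Sigma$, negative in $D$.

For $x\in W'\setminus\Sigma$, put $r=|d_0(x)|$ and take a nearest point $z\in\Sigma$. Apply Lemmas 4 and 2(b) at $z$, at scale $40r$. They give an affine function $\ell_x(y)=\nu_x\cdot(y-z)$, with $|\nu_x|=1$, and a number $s$ such that on $B_{10r}(x)$
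$$|d_0-\ell_x|\le o(1)r,\qquad|v-F_s(\ell_x)|+r\,|\nabla(v-F_s(\ell_x))|\le o(1)r^4.\tag{3.3}$$
Glue these affine functions with a Whitney partition of unity for the complement of $\Sigma$. Neighbouring ones differ by $o(1)r$ on a ball of radius $r$. The result is thus a smooth function $d$ on $W'\setminus\Sigma$ with
$$d=(1+o(1))d_0,\qquad\nabla d(x)=\nu_x+o(1),\qquad|D^2d|\le o(1)/|d|.$$
Set $X=\nabla d/|\nabla d|^2$. Assertions (i) and (ii) follow from (3.3) and (2.6).

To prove (iii), fix $z_0\in\Sigma\cap W'$ and work in a small ball about it. The trajectories of $X$ are parametrized by the level $t=d$ and have speed at most $2$. So the trajectory through $x$ has an endpoint $\pi(x)\in\Sigma$, with $|\pi(x)-x|\le2|d(x)|$. Extended by the identity on $\Sigma$, the map $\pi$ is continuous.

Let $\varrho(t)$ be the distance at level $t$ between two distinct trajectories on the same side. While $\varrho\le5|t|$, (3.3) shows that the segment joining them stays in $\{|d|\ge|t|/2\}$. Hence $|\varrho'|\le\varrho/(2|t|)$. As $|t|$ decreases, $\varrho/|t|$ therefore grows at least like $|t|^{-1/2}$ until it exceeds $5$. Once it does, the endpoints must differ.

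Each $z\in\Sigma$ near $z_0$ is a limit of points from either side. Moving these points along $X$ to a given small level $t$ and taking a limit point, we find $x$ with $\pi(x)=z$ and $d(x)=t$. Thus $(\pi,d)$ is a homeomorphism from a neighbourhood of $z_0$ onto a neighbourhood of $(z_0,0)$ in $\Sigma\times\mathbb R$. In particular $\Sigma$ is locally homeomorphic to a smooth level surface, so $z_0$ has a closed disc neighbourhood $\Sigma_0$ in $\Sigma$.

In these coordinates $\partial_tv=X\cdot\nabla v$, and $(v,\partial_tv)$ has a continuous argument $\Theta$ on $\Sigma_0\times(0,t_0]$. As $t$ decreases, $\Theta$ crosses the values $\pi/2+j\pi$ only upwards. On each fibre $v$ changes sign infinitely often, by Lemma 4 at the endpoint. For all large $j$, the set $\{\Theta=\pi/2+j\pi\}$ is therefore the graph of a continuous function $\tau_j$ on $\Sigma_0$. These functions decrease to zero, uniformly by Dini's theorem. Reparametrize the fibres piecewise affinely, sending the $\tau_j$ to consecutive zeros of $F$ with matching signs. This gives the chart. □

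## 4. A screw dislocation

This section contains the main construction.

**Theorem 3 :** *There are a closed cylinder $\mathcal C$ about the axis $x'=0$, an antisymmetric solution $v_*\in H^4(\mathcal C)$ of (2.4) with $f=0$, and $\varepsilon_*\in(0,\frac12)$ with the following property. If $v\in C^2(\mathcal C)$ solves (2.4) in the interior of $\mathcal C$ and*
$$\|v-v_*\|_{C^2(\mathcal C)}+\|f\|_{L^\infty(\mathcal C)}\le\varepsilon_*,$$
*then $\Sigma$ meets the axis, and $\Sigma$ contains a point which is not layered.*

We first show that the sign of $h_\Psi$ does not depend on the chart.

**Lemma 5 :** *If $z\in\Sigma$ lies in the domains of two charts $\Psi$ and $\tilde\Psi$, then $h_\Psi h_{\tilde\Psi}>0$ on $S$ near $z$.*

**Proof :** Take a neighbourhood $U_1$ of $z$, contained in both domains, whose image under $\Psi$ is a coordinate box. The sheets $U_1\cap\{\Psi_3=q^j\}$ are connected, so $h_\Psi h_{\tilde\Psi}$ has a constant sign on each.

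For $x\in S$ close to $z$, the $\tilde\Psi$-vertical path from $x$ down to $\Sigma$ stays in $U_1$. Let $\{\Psi_3=q^j\}$ be the sheet through $x$, and let $x_*$ be the last point of the path on it. Just after $x_*$, the sign of $v$ is opposite to that of $h_{\tilde\Psi}(x_*)$, because $\tilde\Psi_3$ decreases. It is also opposite to that of $h_\Psi(x_*)$, because the rest of the path lies in $\{\Psi_3<q^j\}$. □

For every $p\in\mathbb R^2\setminus\{0\}$ there are $s,\ell>0$ with $(F_s(\ell),F_s'(\ell))=p$. Indeed, the curve $(F,F')$ makes full turns around the origin, so it meets each orbit of the scaling $(p_1,p_2)\mapsto(s^4p_1,s^3p_2)$. Put
$$G_p(t)=F_s(t+\ell),\qquad G_0=0.$$
Then $G_p$ solves (2.4) with $f=0$ and has Cauchy data $p$ at $t=0$. By (2.6), there are $T$ and $\ell_0>0$ such that $\ell\le T-3$ for $|p|\le4$, and $\ell\ge\ell_0$ for $|p|\ge1/4$.

We now let the Cauchy data turn slowly. For large $R$, set
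$$p_R(x')=(x'/R)^2\in\mathbb C=\mathbb R^2,\qquad\psi_R=\chi(t)\,(\operatorname{Re}p_R+t\operatorname{Im}p_R),$$
where $\chi$ is smooth, equal to $1$ near $0$ and to $0$ near $-T$. On $\Omega_R=\{|x'|<4R,\ -T<t<0\}$, let $v_R$ minimize
$$\int_{\Omega_R}\Big(\frac12(\Delta v)^2+|v|\Big)\qquad\text{over }\psi_R+H^2_0(\Omega_R).$$
The minimizer is unique, hence antisymmetric, and it solves (2.4) with $f=0$. By regularity for the Dirichlet problem along the flat faces [1], it belongs to $H^4(\mathcal C_R)$, where $\mathcal C_R=\{|x'|\le2R,\ -T\le t\le0\}$.

**Lemma 6 :** *As $R\to\infty$,*
$$\sup_{|a|\le2R}\|v_R-G_{p_R(a)}\|_{C^2(\{|x'-a|\le1,\ -T\le t\le0\})}\to0.$$

**Proof :** Put $G=G_{p_R(a)}$, $\tilde\psi=\psi_R-\psi_R(a,\cdot)$ and $w=v_R-G-\tilde\psi$. Then $w$ has zero Cauchy data on both faces, and
$$\Delta^2w+(\xi_R-\operatorname{sgn}G)=-\Delta^2\tilde\psi,\qquad(\xi_R-\operatorname{sgn}G)\,w\ge-2|\tilde\psi|.$$
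For $1\le L\le R$, the function $\tilde\psi$ and its derivatives are $O(L/R)$ on $\{|x'-a|<2L\}$.

Let $I(L)=\int_{|x'-a|<L}w^2$. Use (3.1) with a cutoff in $x'$ at scale $L$, and Poincaré's inequality in $t$. This gives
$$I(L)\le CL^{-4}I(2L)+CL^3/R.$$
Comparing $v_R$ with $\psi_R$ shows that $I(L)\le CR^2$. Three iterations starting from $L=R^{1/4}$ then give $I(R^{1/4})\le CR^{-1/4}$. Since $\Delta^2w$ is bounded, the local estimates of [1] bound $w$ in $H^4$ on $\{|x'-a|<2\}$, up to the faces. Interpolation gives the result. □

**Proof of Theorem 3 :** We take $\mathcal C=\mathcal C_R$ and $v_*=v_R$, choosing first $R$ large and then $\varepsilon_*$ small. We write $o(1)$ for errors which these choices make arbitrarily small. Let
$$Q=\{|x'|\le R,\ -T+1\le t\le0\},$$
and let $\Lambda$ be its lateral face.

*The top and the bottom.* On the top face $(v_R,\partial_tv_R)=p_R$. This vanishes only at $x'=0$, where $\partial_1^2v_R=2/R^2$. All derivatives of $v$ up to order two vanish on $\overline D$, so $\overline D$ misses the top face. The bottom face of $Q$ lies in $D$, by Lemmas 6 and 2(a). Hence $\Sigma$ meets the axis, and $K=\Sigma\cap Q$ is compact.

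*The lateral face.* Let
$$W=\{R/2<|x'|<3R/2,\ -T+\tfrac12<t<0\},\qquad r_0=\tfrac14\min(\ell_0,1).$$
In $W$, near the vertical line over a point $a$, the function $v$ is $o(1)$-close in $C^2$ to $G_{p_R(a)}=F_s(t+\ell)$, with $\ell_0\le\ell\le T-3$. By Lemma 2(a) and (2.6), $\Sigma$ lies there within $o(1)$ of the plane $t=-\ell$ and meets every vertical line. Thus Theorem 2 applies, with $\gamma$ as small as we wish.

Put $U_0=Q\cap\{|x'|>R-1\}$. At points of $S\cap U_0$ at distance at least $r_0/400$ from $\Sigma$, we have $|\partial_tv|\ge c$ and $\nabla'v=o(1)$. At these points $X=e_3+o(1)$ wherever $X$ is defined, by Theorem 2(i). Let $\theta_0\in[0,1]$ be a continuous function of the distance to $\Sigma$, equal to $1$ below $r_0/400$ and to $0$ above $r_0/200$. Then
$$h_0=\big(\theta_0X+(1-\theta_0)e_3\big)\cdot\nabla v$$
is continuous on $U_0\setminus\overline D$, and $(v,h_0)\neq0$ there. On the top circle of $Q$ we have $(v,h_0)=p_R+o(1)$. **Its winding number along that circle is therefore $2$.**

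*The obstruction.* Suppose that every point of $K$ is layered. Cover $K$ by the domains $U_1,\dots,U_m$ of charts, with associated functions $h_1,\dots,h_m$. Choose continuous $\chi_i\ge0$ on $Q$, supported in $U_i$, such that $\sum_{i\ge0}\chi_i>0$ on $K$. Require also that $\chi_0=1$ and $\chi_1=\dots=\chi_m=0$ on $\Lambda$. Put
$$h=\sum_{i\ge0}\chi_ih_i\qquad\text{on }Q\setminus\overline D.$$
By Lemma 5 and Theorem 2(iii), near each point of $K$ all the $h_i$ occurring in this sum have the same sign on $S$. Hence $K$ has an open neighbourhood $\mathcal N$ in $Q$ such that
$$(v,h)\ne0\quad\text{on }(\Lambda\cup\mathcal N)\setminus\overline D.\tag{4.1}$$

Take a smooth function $\theta$ equal to $0$ on $Q\cap\overline D$, and equal to $1$ on the top face and on $Q\setminus(D\cup\mathcal N)$. Let $c\in(0,1)$ be a regular value of $\theta$ and of $\theta|_\Lambda$. Then $Q\cap\{\theta\ge c\}$ is a compact manifold with corners. Its boundary consists of the top face and an oriented piecewise smooth surface contained in the set of (4.1). The top circle bounds this surface, so the winding number of $(v,h)$ along it is $0$. Since $h=h_0$ on that circle, we have a contradiction. □

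## 5. Points on the axis of symmetry

A monotonicity formula forcing homogeneous blow-ups cannot hold for (2.4) in general, because $F$ is not homogeneous. One does hold for antisymmetric solutions which vanish on a half-space, and it rules them out as blow-ups.

**Theorem 4 :** *Let $v$ be an antisymmetric solution of (2.4) near $0$, with $f$ continuous and $f(0)=0$. If $0\in\Sigma$, then $\Sigma$ is not a $C^1$ surface near $0$.*

**Proof :** Suppose it is. Then one of its two sides lies in $D$, so $D^4v$ vanishes on a fixed fraction of every small ball $B_r$. By the Calderón–Zygmund estimate, $D^4v$ is locally in BMO. Hence the mean of $|D^4v|^4$ over $B_r$ is bounded as $r\to0$. The derivatives of $v$ up to order three vanish at $0$, so Morrey's inequality gives $|v|\le C|x|^4$.

By Lemma 2, a sequence of rescalings $v_{0,r}$ converges to an antisymmetric solution $v^0$ in $\mathbb R^3$, with $f=0$ and
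$$c_0r^4\le\sup_{B_r}|v^0|\le Cr^4\qquad(r>0).\tag{5.1}$$
It vanishes on a half-space $\{\nu\cdot x\le0\}$, and so on the images of this half-space under the quarter turns. The four normals have a vertical sum. Therefore $v^0$ vanishes on one of the half-spaces $\{\pm t\le0\}$.

Write $v^0=r^4\psi(\tau,\omega)$ with $\tau=\log r$ and $\omega\in\mathbb S^2$. The derivatives of $\psi$ up to order three are bounded. With $\Delta_\omega$ the spherical Laplacian, the equation becomes
$$\Big(\partial_\tau^4+14\partial_\tau^3+(71+2\Delta_\omega)\partial_\tau^2+14(11+\Delta_\omega)\partial_\tau+(20+\Delta_\omega)(6+\Delta_\omega)\Big)\psi+\xi=0.$$
Multiply by $\psi_\tau$ and integrate over $\mathbb S^2$. The terms of even order in $\partial_\tau$ give exact derivatives, and so does $\xi\psi_\tau=\partial_\tau|\psi|$. We obtain a bounded function $M(\tau)$ with
$$M'=14\int_{\mathbb S^2}\big(\psi_{\tau\tau}^2+|\nabla_\omega\psi_\tau|^2-11\psi_\tau^2\big).$$

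The function $\psi_\tau$ vanishes on a hemisphere. Reflect its restriction to the other hemisphere oddly across the equator. The result contains only spherical harmonics of degree $l$ and order $m$ with $m\equiv2\pmod4$ and $l-m$ odd. Thus $l\ge3$, and
$$\int|\nabla_\omega\psi_\tau|^2\ge12\int\psi_\tau^2.$$
It follows that $M'\ge14\int\psi_\tau^2$, so $\psi_\tau\in L^2(\mathbb R\times\mathbb S^2)$.

A sequence of translates of $\psi$ therefore converges to a solution $\varphi(\omega)$ independent of $\tau$. It vanishes on a hemisphere, and it is nonzero by (5.1). Its equation gives
$$a(\varphi):=\int\varphi\,(20+\Delta_\omega)(6+\Delta_\omega)\varphi=-\int|\varphi|<0.$$
Since $\varphi(\omega)$ and $\varphi(-\omega)$ are supported in opposite hemispheres, $a$ is also negative on their sum, which is even. But the eigenvalue $(20-l(l+1))(6-l(l+1))$ is nonnegative for every even $l$. This is a contradiction. □

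## 6. Applications

We place a translated and rescaled copy of the pair $(\mathcal C,v_*)$ of Theorem 3 inside each of the given balls. Let $E$ be the union of the cylinders. Extend these functions to $v_0\in H^4(\Omega)$ with compact support, and choose $\xi_0\in\operatorname{Sgn}v_0$ such that
$$\Delta^2v_0+\xi_0=0\quad\text{on }E.$$
In case (ii) of Theorem 1 the cylinders are placed on the axis, and $v_0$ and $\xi_0$ are taken antisymmetric.

**Proof of Theorem 1 :** Let
$$A_0=-\Delta+\phi'(0),\qquad g_0=v_0+NA_0^2v_0+N\xi_0,\qquad\delta_0=\|v_0\|_{L^1}.$$
For $0<\eta<\delta_0$, let $\mathcal O_\eta$ be the open set of pairs $(\eta g,\eta\delta')$ with $g\in L^\infty(\Omega)$ and
$$\|g-g_0\|_{L^2(\Omega)}+\|g-g_0\|_{L^\infty(E)}+|\delta'-\delta_0|<\eta.$$
On $E$, the function $g_0$ equals $v_0+N(A_0^2-\Delta^2)v_0$, which is continuous on $\overline\Omega$. So $g_0$ can be approximated in both norms at once by continuous functions, and hence by polynomials. In case (ii), averaging with signs over the quarter turns makes these polynomials antisymmetric.

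We show that $\mathcal O_\eta$ has the required properties for small $\eta$. Take any $\eta_k\to0$ and any $(\eta_kg_k,\eta_k\delta_k)\in\mathcal O_{\eta_k}$. Write an optimal pair as $(\eta_ky_k,\eta_ku_k)$ and its multiplier as $\eta_k\lambda_k$. With $\phi_k(y)=\phi(\eta_ky)/\eta_k$ and norms in $L^2(\Omega)$, the function $y_k$ minimizes
$$j_k(y)=\frac12\|y-g_k\|^2+\frac N2\|-\Delta y+\phi_k(y)\|^2\qquad\text{for }y\in Y,\ \|y\|_{L^1}\le\delta_k.$$

Comparison with $0$ bounds $y_k$ and $u_k$ in $L^2$. Multiplying the state equation by $-\Delta y_k$ and using (2.2), we get $\|\Delta y_k\|\le\|u_k\|+C\|y_k\|$. All minimizers thus lie in a fixed ball of $Y$. Since $\phi_k(y)\to\phi'(0)y$ in $C^2_{loc}(\mathbb R)$, on this ball
$$j_k''(y)w^2=\|w\|^2+N\|A_0w\|^2+o(1)\|w\|_Y^2\ge c\|w\|_Y^2.$$
The minimizer is therefore unique for large $k$.

The limit functional $j_0(y)=\frac12\|y-g_0\|^2+\frac N2\|A_0y\|^2$ is strictly convex, and $j_0'(v_0)=-N\xi_0$. So $v_0$ is its unique minimizer under the constraint $\|y\|_{L^1}\le\delta_0$. Comparing $y_k$ with $(\delta_k/\delta_0)v_0$, we conclude that $y_k\to v_0$ weakly in $Y$, and hence uniformly.

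Testing (2.3) with a nonnegative bump function supported where $v_0$ has one strict sign gives $\lambda_k\to N$. Then (2.3) bounds $u_k$ in $Y$, and the state equation bounds $y_k$ in $H^4_{loc}(\Omega)$. Consequently $Ny_k/\lambda_k\to v_0$ in $C^2(E)$. By (2.5), in $L^\infty(E)$,
$$\lambda_kf_k\to g_0-v_0-N(A_0^2-\Delta^2)v_0=0.$$
For large $k$, Theorem 3 thus applies in every cylinder. The points of $\Sigma$ inside the cylinders are strict, since $|f_k|<1/2$ there. As the sequence of data was arbitrary, (i) holds with $\mathcal O=\mathcal O_\eta$ for all small $\eta$.

In case (ii), uniqueness makes the optimal state antisymmetric. By Theorem 3, $\Sigma$ meets the axis in every cylinder. Near such a point $f$ is continuous, and at the point $f=y_d/\lambda=0$. Theorem 4 gives the conclusion. □

The same singularities occur where bang-bang and singular regions meet. Consider
$$\min\ \frac12\int_\Omega(y-y_d)^2\quad\text{s.t. }-\Delta y=u,\ \ y\in Y,\ \ |u|\le1,\tag{P$'$}$$
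for targets in $Y_\infty=\{y_d\in Y:\Delta y_d\in L^\infty(\Omega)\}$, normed by $\|\Delta y_d\|_\infty$. The adjoint state $v\in Y$ solves $-\Delta v=\bar y-y_d$, and optimality is equivalent to $-\bar u\in\operatorname{Sgn}v$. Thus $v$ satisfies (2.4) with $f=\Delta y_d$, and its dead core is the singular region.

**Theorem 5 :** *Given finitely many disjoint open balls in $\Omega$, there is a nonempty open subset of $Y_\infty$ on which the adjoint state of (P$'$) has, in each ball, a point of $\Sigma$ that is not layered. Near this point $|\bar u|\le1/2$ on the singular region.*

**Proof :** Define $y_d^0\in Y$ by $\Delta y_d^0=\Delta^2v_0+\xi_0$. For this target the control $-\xi_0$ has adjoint state $v_0$, so it is optimal. The targets in $Y_\infty$ with
$$\|\Delta(y_d-y_d^0)\|_{L^2(\Omega)}+\|\Delta y_d\|_{L^\infty(E)}<\eta$$
form a nonempty open set. The optimal state is the $L^2$ projection of the target onto a fixed closed convex set. Hence $v\to v_0$ in $Y$ as $\eta\to0$, uniformly over these targets. By (2.4), $v$ is bounded in $H^4_{loc}(\Omega)$, so $v\to v_0$ in $C^2(E)$. Theorem 3 applies for small $\eta$. Finally, $\bar u=-f$ on $D$. □
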